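# The Exact Price of a Norm-Free Gauss–Markov Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Segert's extended Gauss–Markov theorem gives a different optimal linear estimator for each Schatten norm of the bias operator. We determine how closely a single estimator can match all of them. To come within a factor $c>1$ of the optimal bias in every Schatten norm, it is sufficient, and in the worst case necessary, to multiply the variance by $2c^2\ln\frac{c}{c-1}-2c$. An explicit estimator attains this bound. For the Nuclear and Ridge estimators the exact factor is $(c/(c-1))^2$, which is exponentially worse as $c\to1$. For the Schatten-$p$ estimators with $p>2$ it is infinite. We also find the order of the optimal factor in fixed dimension, and show that the exponential gap already occurs for nearly square Gaussian designs.

## 1 Introduction

Regularization trades bias for variance, and linear models are one of the few settings in which this trade can be computed exactly. The Gauss–Markov theorem settles one end of it: when no bias is allowed, least squares is best. That statement requires no decision about how to measure bias, since a zero bias operator is zero in every norm.

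Once some bias is allowed, such a decision appears to be needed. Segert (2023) bounds a Schatten norm of the bias operator and finds the linear estimator of least variance. The Nuclear, Frobenius and Spectral norms lead respectively to eigenvalue clipping, Ridge regression and scalar shrinkage. His Figure 1 shows each of these estimators beating the other two in its own norm. Since a regression problem rarely singles out a norm, we ask how far the theorem can be strengthened towards one estimator that serves for all of them.

We answer this question exactly. Given a variance budget, we find the least factor by which it must be enlarged for one estimator to be within a factor $c$ of optimal in every Schatten norm. The upper bound holds in a stronger sense, for each singular value of the bias operator separately. The matching lower bound comes from a design on which different Schatten norms isolate different parts of the spectrum.

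Next, we compute the same factor for Segert's own estimators, and find a transition at $p=2$. We then treat designs of fixed dimension, where exact optimality in all norms costs a factor of exactly $d$. Finally, we show that these effects occur on two designs used in Segert's paper. Related work and a discussion follow, and the proofs are in the appendix.

## 2 Theory

### 2.1 Setup and Norm-Free Gauss–Markov Theorem

Let $Y=X\beta_0+\xi$, where $X\in\mathbb R^{N\times d}$ is fixed and $\xi$ has mean zero and identity covariance. Assume that $G=X^TX$ is invertible, and write
$$G=U\,\mathrm{diag}(x)\,U^T,\qquad 0<x_1\le\dots\le x_d,\qquad T_i=\sum_{j\ge i}\frac1{x_j},\qquad T_{d+1}=0.$$
Every such spectrum occurs, for instance with $X=\mathrm{diag}(\sqrt{x_i})$.

A linear estimator $\hat\beta=LY$ has bias operator $B(L)=LX-I$ and variance $v(L)=\mathrm{Tr}(LL^T)$. Let $s_1(L)\ge\dots\ge s_d(L)$ be the singular values of $B(L)$. The Schatten norm $\|B(L)\|_p$ is their $\ell_p$ norm.

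The *shrinkage estimator* with factors $g\in[0,1]^d$ is
$$L[g]=U\,\mathrm{diag}(g_i/x_i)\,U^TX^T.$$
Its bias operator is $-U\,\mathrm{diag}(1-g_i)\,U^T$ and its variance is $\sum_i g_i^2/x_i$. We call it *monotone* if $g_1\le\dots\le g_d$. Least squares has all factors equal to $1$, and variance $T_1$.

Segert's *$p$-Bias constrained estimator* $L_p$ minimizes $v(L)$ subject to $\|B(L)\|_p\le C$. As $C$ varies, it traces out the frontier
$$F_p(V)=\min\{\|B(L)\|_p:\ v(L)\le V\}.$$

**Definition 1.** Let $c\ge1$ and $V>0$. A linear estimator $L$ is *$c$-universal at budget $V$* if
$$\|B(L)\|_p\le c\,F_p(V)\qquad\text{for all }p\in[1,\infty].$$
The *price* is the least value of $v(L)/V$ among such estimators. Let $K_d(c)$ be the supremum of the price over all budgets and all designs with $d$ columns, and let $K(c)=\sup_dK_d(c)$.

To describe the optimal estimator, put
$$b(t)=(1-t^{-1/2})_+,\qquad \varphi_c(t)=(1-c\,b(t))_+ .$$
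The *envelope estimator* $L^*$ is the shrinkage estimator with factors $\varphi_c(T_i/V)$.

**Theorem 2 (Norm-free Gauss–Markov).** *For every $c>1$,*
$$K(c)=2c^2\ln\frac{c}{c-1}-2c. \tag{1}$$
*Moreover, for every design and budget, the envelope estimator has $v(L^*)\le K(c)V$, and*
$$s_i(L^*)\le c\,s_i(L)\qquad\text{for all }i\text{ and all }L\text{ with }v(L)\le V. \tag{2}$$

By (2), the bias of $L^*$ is within a factor $c$ of optimal in every unitarily invariant norm. Thus, in the worst case, matching the Schatten norms alone costs as much as matching every singular value. At the two ends of the range,
$$K(1+\varepsilon)=2\ln(1/\varepsilon)-2+o(1)\quad(\varepsilon\to0),\qquad K(c)=1+\tfrac{2}{3c}+O(c^{-2})\quad(c\to\infty).$$

Under Gaussian noise, nonlinear estimators cannot evade the lower bound.

**Corollary 2.1.** *Suppose $\xi$ is Gaussian, and fix $\beta_0$. Allow all estimators with a finite second moment at $\beta_0$. Take the bias operator to be the Jacobian of $\beta\mapsto\mathbb E_\beta\hat\beta-\beta$ at $\beta_0$, and the variance to be $\mathrm{Tr}\,\mathrm{Cov}_{\beta_0}\hat\beta$. Then Theorem 2 holds unchanged.*

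The theorem also gives a sharp statement about the error $\mathrm{MSE}(L,\beta_0)=\mathbb E|LY-\beta_0|^2$. Let $c_*\approx1.432$ be the unique solution of $K(c)=c^2$, so that $c_*^2\approx2.05$.

**Corollary 2.2.** *The envelope estimator with $c=c_*$ satisfies*
$$\mathrm{MSE}(L^*,\beta_0)\le c_*^2\,\mathrm{MSE}(L[g],\beta_0)$$
*for every $\beta_0$ and every monotone $L[g]$ of variance $V$. No linear estimator chosen from $X$ and $V$ achieves a smaller constant for all designs and budgets, even if it is compared only with the estimators $L_p$ of variance $V$.*

The monotone estimators include every $L_p$, principal components regression and early-stopped gradient flow.

### 2.2 The price of the $p$-Bias constrained estimators

Fix $p$, and define $K^{(p)}(c)$ like $K(c)$, except that the universal estimator must be $L_p$. The bound $C$ may be chosen freely for each design and budget.

**Theorem 3.** *For every $c>1$,*
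$$K^{(p)}(c)=\begin{cases}\left(\dfrac{c}{c-1}\right)^2,&1\le p\le2,\\[2mm] \infty,&2<p\le\infty.\end{cases}$$
*Moreover, if $1\le p\le2$ and $0<C<d^{1/p}$, then for every linear estimator $L$ and every unitarily invariant norm,*
$$\frac{\|B(L)\|}{\|B(L_p)\|}+\sqrt{\frac{v(L)}{v(L_p)}}\ \ge\ 1. \tag{3}$$

So the Nuclear and Ridge estimators are nearly optimal in all norms at once, with constants independent of the design, while the Spectral estimator is not. For $c$ near $1$, however, their constants are far from the best possible:

| Bias factor $c$ | 1.01 | 1.1 | 1.5 | 2 | 10 |
|---|---|---|---|---|---|
| Envelope (optimal) | 7.40 | 3.60 | 1.94 | 1.55 | 1.07 |
| Nuclear or Ridge | 10201 | 121 | 9 | 4 | 1.23 |
| Spectral | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

### 2.3 Designs of fixed dimension

Theorem 2 allows slack in both bias and variance. Removing the slack from either one has a cost that is polynomial in $d$.

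**Theorem 4.** *There is an absolute constant $a>0$ such that:*

*(a) $K_d(1)=d$.*

*(b) If $c>1$ and $d\ge16c^2+1$, then $a\Lambda\le K_d(c)-1\le2\Lambda$, where $\Lambda=\min\{d,\ \ln\frac c{c-1}\}$.*

*(c) If $c\ge\sqrt d$, then $K_d(c)=1$.*

In particular, if the variance may not be increased at all, the best possible bias factor is of order $\sqrt d$.

## 3 Examples

The design behind the lower bound in Theorem 2 is artificial. Here we consider two that are not.

### 3.1 The design $\mathrm{Diag}(\sqrt1,\dots,\sqrt d)$

Segert's Figure 1 uses this design with $d=10$. For large $d$ it is a worst case, provided all unitarily invariant norms are counted.

**Proposition 5.** *Let $x_i=i$, $V=\sqrt{\ln d}$ and $c>1$. In Definition 1, replace the Schatten norms by all unitarily invariant norms. Then the price tends to $K(c)$ as $d\to\infty$.*

### 3.2 Spherical Gaussian ensemble

Let $X$ have independent $\mathcal N(0,1/N)$ entries, with $N,d\to\infty$ and $d/N\to\lambda<1$. Here we use Definition 1 as stated, with Schatten norms only.

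**Proposition 6.** *There are absolute constants $a,\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, and let $\lambda$ be close enough to $1$, depending on $\varepsilon$. Almost surely, for all large $d$, every $(1+\varepsilon)$-universal estimator $L$ at budget $V=d$ has*
$$v(L)\ge aV\ln(1/\varepsilon).$$
*If in addition $L=L_p$ for some $p\le2$, then $v(L)\ge aV\varepsilon^{-3/2}$.*

On this ensemble, the envelope estimator therefore has the optimal order of variance as $\varepsilon\to0$, while the Nuclear and Ridge estimators need exponentially more.

## 4 Related Work

The closest work is Segert (2023), which treats one norm at a time. Minimizing variance under a norm constraint on the bias gradient goes back to the uniform Cramér–Rao bound of Hero, Fessler and Usman (1996). Eldar (2004) treated Frobenius and spectral constraints on the bias gradient matrix, and obtained Tikhonov and shrunken estimators. Corollary 2.1 follows from Theorem 2 by the Cramér–Rao argument used in that literature. A recent preprint (arXiv:2612.31407) finds a quadratic regularizer that is exactly optimal for every unitarily invariant norm under gain and conditioning constraints. Theorem 4 shows that no such common optimizer exists in general under a variance constraint.

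A second line of work compares the risks of regularizers instance by instance. Dhillon et al. (2013) showed that principal components regression is within a factor $4$ of Ridge for fixed designs. Kim et al. (2026) showed that, when optimally tuned, it is within a constant of every monotone filter for Gaussian random designs. In those results the tuning depends on the competitor or on the instance. In Corollary 2.2, one estimator serves for all competitors of a given variance and all $\beta_0$, and the constant is exact. Our result does not address their random-design prediction risk.

Finally, approximating all norms at once is a familiar goal in combinatorial optimization (Kumar and Kleinberg, 2006; Goel and Meyerson, 2006; Gupta, Moondra and Singh, 2023). We take two ideas from there. One is to combine solutions that are optimal at different scales, paying with an enlarged budget. For clustering, the enlargement in those papers is logarithmic in the number of points, whereas here it is independent of the dimension. The other is the two-level example in the proof of Theorem 4(b), which is modelled on the $\Omega(\sqrt d)$ scheduling example of Gupta, Moondra and Singh.

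## 5 Discussion

The choice of norm can be removed from the extended Gauss–Markov theorem, and (1) is the exact worst-case cost of doing so. The envelope estimator shrinks the $i$th direction according to $T_i$, the variance needed to estimate that direction and all better-conditioned ones without bias. Its factors therefore adapt to the shape of the spectrum, whereas those of $L_p$ follow a fixed curve with one scale parameter.

The divergence of $K(c)$ as $c\to1$ requires many norms. Any $n$ given Schatten norms can be matched exactly at price at most $n$, by taking the coordinatewise maximum of the $n$ optimal factor vectors. By contrast, the lower bounds in Theorem 3 use only the Spectral and Nuclear norms. We have not determined the exact price for the three norms $p=1,2,\infty$ alone, and we have not optimized the constants in Theorem 4(b) or Proposition 6.

## A Appendix

We use two standard matrix inequalities.

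- **Trace inequality** (Ruhe, 1970). For positive semidefinite $P$ and $Q$, we have $\mathrm{Tr}(PQ)\ge\sum_i\lambda_i^\uparrow(P)\lambda_i^\downarrow(Q)$. The arrows denote increasing and decreasing order.
- **Fan dominance** (Fan, 1951). Let $\|A\|_{(k)}$ be the sum of the $k$ largest singular values of $A$, which is a unitarily invariant norm. If $\|A\|_{(k)}\le\|A'\|_{(k)}$ for all $k$, then $\|A\|\le\|A'\|$ in every unitarily invariant norm.

When $L$ is clear from context, we write $s_i=s_i(L)$ and $h_i=(1-s_i)_+$. Thus $0\le h_1\le\dots\le h_d\le1$ and $s_i\ge1-h_i$.

### A.1 Proof of main theorem

We first find the best value of each singular value separately. The upper bound combines these optima. For the lower bound, we construct a design on which the Schatten norms force each of them in turn.

**Lemma 7.** *Every linear estimator satisfies $v(L)\ge\sum_ih_i^2/x_i$.*

*Proof.* Let $A=LX$. The matrix $XG^{-1/2}$ has orthonormal columns, so
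$$v(L)\ge\|LXG^{-1/2}\|_2^2=\mathrm{Tr}(A^TA\,G^{-1}).$$
There is a subspace of dimension $d-i+1$ on which $|(A-I)u|\le s_i|u|$, and hence $|Au|\ge h_i|u|$. By the Courant–Fischer theorem, $\lambda_i^\uparrow(A^TA)\ge h_i^2$. Since $\lambda_i^\downarrow(G^{-1})=1/x_i$, the trace inequality finishes the proof. ∎

The *$i$th step estimator* has factors $0$ for $j<i$ and $\min(1,\sqrt{V/T_i})$ for $j\ge i$. Its variance is at most $V$. The first $i-1$ singular values of its bias operator equal $1$, and the rest equal $b(T_i/V)$. The next lemma shows that it minimizes $s_i$.

**Lemma 8.** *If $v(L)\le V$, then $s_i\ge b(T_i/V)$.*

*Proof.* Lemma 7 gives $V\ge\sum_{j\ge i}h_j^2/x_j\ge h_i^2T_i$. Now use $s_i\ge1-h_i$ and $s_i\ge0$. ∎

**Upper bound.** Since $\varphi_c$ is nonincreasing, $L^*$ is monotone. Hence
$$s_i(L^*)=1-\varphi_c(T_i/V)\le c\,b(T_i/V),$$
and Lemma 8 gives (2). This step is also valid for $c=1$. For the variance,
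$$v(L^*)=\sum_i(T_i-T_{i+1})\,\varphi_c(T_i/V)^2\le V\int_0^\infty\varphi_c(t)^2\,dt .$$
For $0<y<1$, we have $\varphi_c(t)>y$ exactly when $t<c^2/(c-1+y)^2$. Therefore
$$\int_0^\infty\varphi_c(t)^2\,dt=\int_0^1\frac{2c^2y}{(c-1+y)^2}\,dy=2c^2\ln\frac c{c-1}-2c=\sum_{k\ge0}\frac{2c^{-k}}{k+2}. \tag{4}$$

**Lower bound.** Fix $\Delta>0$ and integers $n\ge1$ and $R\ge2$. Put
$$M_k=2^{R^{2n}-R^{2k}}\quad(0\le k\le n),\qquad M_{n+1}=0,\qquad d=M_0,\qquad V=1 .$$
Block $k$ consists of the indices $M_{k+1}<i\le M_k$. On it, set
$$x_i=(M_k-M_{k+1})/\Delta .$$
Since $M_{k+1}\le M_k/2$, the block sizes are nonincreasing in $k$, so $x_i$ is nondecreasing in $i$. Each block contributes $\Delta$ to $\sum_i1/x_i$. Thus $T_i=(k+1)\Delta$ at the first index of block $k$.

Let $L$ be $c$-universal. Fix $1\le k\le n$, and put $p=R^{2k+1}$ and $b_k=b((k+1)\Delta)$. Comparison with the step estimator at the first index of block $k$ gives
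$$M_k^{1/p}\,s_{M_k}\le\|B(L)\|_p\le cF_p(1)\le c\left(M_{k+1}^{1/p}+d^{1/p}b_k\right).$$
The choice of $p$ ensures that
$$(M_{k+1}/M_k)^{1/p}\le2^{1/R-R},\qquad(d/M_k)^{1/p}\le2^{1/R}.$$
Hence $s_{M_k}\le c\,2^{1/R}(2^{-R}+b_k)$. The same bound holds for every $s_i$ in block $k-1$, because those indices exceed $M_k$. By Lemma 7,
$$v(L)\ge\Delta\sum_{k=1}^n\left(1-c\,2^{1/R}(2^{-R}+b_k)\right)_+^2 .$$
The right side is therefore a lower bound for $K(c)$. Letting $R\to\infty$ gives
$$K(c)\ge\Delta\sum_{k=1}^n\varphi_c((k+1)\Delta)^2\ge\int_{2\Delta}^{(n+2)\Delta}\varphi_c(t)^2\,dt .$$
Now let $n\to\infty$, then $\Delta\to0$, and use (4). ∎

### A.2 Proof of the corollaries

**Corollary 2.1.** Given $\hat\beta$, put $L=\mathbb E_{\beta_0}[\hat\beta\xi^T]$. We have
$$\mathbb E_{\beta_0+u}\hat\beta=\mathbb E_{\beta_0}\left[\hat\beta\exp\left(\xi^TXu-|Xu|^2/2\right)\right].$$
The exponential is differentiable at $u=0$ as an element of $L^2$, so the Jacobian of the bias is $LX-I$. The coordinates of $\xi$ are centered and orthonormal in $L^2$, so Bessel's inequality gives $\mathrm{Tr}\,\mathrm{Cov}_{\beta_0}\hat\beta\ge\mathrm{Tr}(LL^T)$. Thus some linear estimator has the same bias operator as $\hat\beta$ and no greater variance. Enlarging the class changes neither the frontiers, nor the price, nor (2). ∎

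**Corollary 2.2.** By (4), $K$ decreases strictly from $\infty$ to $1$, so $c_*$ exists and is unique. Recall that $\mathrm{MSE}(L,\beta_0)=|B(L)\beta_0|^2+v(L)$.

For monotone $g$ we have $s_i(L[g])=1-g_i$. So (2) compares the two bias operators entry by entry in the basis $U$, and gives $|B(L^*)\beta_0|\le c_*|B(L[g])\beta_0|$. Together with $v(L^*)\le c_*^2V$, this proves the inequality.

For sharpness, let $1<\rho<c_*^2$. Then $K(\sqrt\rho)>\rho$, so some design and budget have price greater than $\rho$ at $c=\sqrt\rho$. Here $V<T_1$, since otherwise least squares would give price at most $1$. By Lemma 9 below, for each $p$ there is an $L_p$ of variance $V$, and it attains $F_p(V)$.

Suppose that $\mathrm{MSE}(L,\beta_0)\le\rho\,\mathrm{MSE}(L_p,\beta_0)$ for all $p$ and $\beta_0$. Taking $\beta_0=0$ gives $v(L)\le\rho V$. Letting $|\beta_0|\to\infty$ gives
$$B(L)^TB(L)\preceq\rho\,B(L_p)^TB(L_p),$$
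so $L$ is $\sqrt\rho$-universal. This contradicts the choice of design and budget. ∎

### A.3 Proof of Theorem 3

We need the form of $L_p$ for all $p$. The cases $p=1,2,\infty$ are in Segert (2023).

**Lemma 9.** *The estimator $L_p$ is a monotone shrinkage estimator, and it attains $F_p(v(L_p))$. As $C$ varies, its variance takes every value in $[0,T_1]$. For $p=\infty$ its factors are all equal. For $p<\infty$ and $0<C<d^{1/p}$, there is an $\alpha\in(0,\infty)$ such that its factors satisfy*
$$\frac{\alpha g_i}{x_i}=y_i,\qquad\text{where}\quad y_i=\begin{cases}\min(1,\alpha/x_i),&p=1,\\(1-g_i)^{p-1},&1<p<\infty.\end{cases} \tag{5}$$

*Proof.* The minimizer is unique by strict convexity. Hence no estimator of at most the same variance has a smaller bias norm, and $L_p$ attains the frontier. By Lemma 7, replacing any $L$ by $L[h]$ increases neither the variance nor any singular value of the bias. So $L_p$ is a shrinkage estimator.

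Its factors minimize $\sum_ig_i^2/x_i$ over real vectors with $|\mathbf 1-g|_p\le C$. For $C=0$ this gives least squares, and for $C\ge d^{1/p}$ it gives $0$. For $p=\infty$ the solution is $g_i=(1-C)_+$.

In the remaining cases the Lagrange conditions are necessary and sufficient, and the multiplier is positive because $g=0$ is infeasible. These conditions are (5). Conversely, every $\alpha\in(0,\infty)$ gives the solution for some $C$. By (5), $g_i$ is a continuous nondecreasing function of $x_i/\alpha$, with limits $0$ and $1$. This proves the remaining claims. ∎

For $p\le2$, equation (5) gives
$$1-g_i\le y_i\le1. \tag{6}$$
The first inequality fails for $p>2$, and this is the source of the transition.

**Upper bound ($p\le2$).** Let $\theta=\sqrt{v(L)/v(L_p)}$ and $S=\sum_iy_i$. We may assume $\theta<1$. By (5), Cauchy–Schwarz and Lemma 7,
$$\sum_iy_ih_i=\alpha\sum_i\frac{g_ih_i}{x_i}\le\alpha\sqrt{v(L_p)\,v(L)}=\theta\,\alpha\,v(L_p)=\theta\sum_iy_ig_i\le\theta S .$$
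Since $s_i\ge1-h_i$, it follows that $\sum_iy_is_i\ge(1-\theta)S$.

Fix $k$. The weights $w_i=y_i\min(1,k/S)$ lie in $[0,1]$ and sum to at most $k$. Therefore
$$\|B(L)\|_{(k)}\ge\sum_iw_is_i\ge(1-\theta)\min(S,k)\ge(1-\theta)\|B(L_p)\|_{(k)},$$
where the last step uses (6). Fan dominance gives (3).

Now put $V'=(c/(c-1))^2V$. If $V'\ge T_1$, take $C=0$. Otherwise take $L_p$ of variance $V'$. Every $L$ with $v(L)\le V$ then has $\theta\le1-1/c$, so $L_p$ is $c$-universal by (3).

**Lower bound ($p\le2$).** Fix $\theta\in(1-1/c,1)$, and put $\eta=1-c(1-\theta)>0$. Let $x_1=1$, and let $m^2$ further eigenvalues equal $m$. Take $V=\theta^2(1+m)$. The constant factors $\theta$ show that $F_\infty(V)\le1-\theta$.

If $L_p$ is $c$-universal, then $g_1\ge\eta$. Unless $L_p$ is least squares, (5) gives $\alpha\le1/\eta$, and (6) then gives $1-g_i\le1/(\eta m)$ for $i\ge2$. This last bound also holds for least squares. Hence, for large $m$,
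$$\frac{v(L_p)}V\ge\frac{m\,(1-1/(\eta m))^2}{\theta^2(1+m)} .$$
Let $m\to\infty$ and then $\theta\downarrow1-1/c$.

**The case $p>2$.** Fix $V\in(0,1)$. Let $x_1=1$, and let $m>2c$ further eigenvalues equal $m/V$. The second step estimator shows that $F_1(V)\le1$.

Suppose $L_p$ is $c$-universal and $v(L_p)\le1/4$. Then $g_1\le1/2$. The other factors share a value $g$ with $m(1-g)\le c$, so $g>1/2$. For $p=\infty$ this is already a contradiction. For finite $p$, equation (5) gives
$$\alpha=\frac{(1-g_1)^{p-1}}{g_1}\ge2^{2-p},\qquad(1-g)^{p-1}=\frac{\alpha gV}m\ge\frac{2^{1-p}V}m .$$
Thus
$$c\ge m(1-g)\ge\tfrac12V^{1/(p-1)}m^{(p-2)/(p-1)},$$
which is false for large $m$. So $K^{(p)}(c)\ge1/(4V)$, and we let $V\to0$. ∎

### A.4 Proof of Theorem 4

**Upper bounds.** For $c=1$, each term in the variance of $L^*$ is at most $V/(x_iT_i)\le V$. Hence $K_d(c)\le K_d(1)\le d$. The series in (4) gives
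$$K_d(c)-1\le2\sum_{k\ge1}\frac{c^{-k}}k=2\ln\frac c{c-1}.$$

**Part (a).** Take $V=1$ and $x_i=\gamma_i^2$, where $\gamma_i=R^{2(i-d-1)}$ and $R\to\infty$. Let $L$ be a $1$-universal estimator of least variance. Then $v(L)\le d$, so $h_j\le\sqrt d\,\gamma_j$ by Lemma 7.

Fix $i$ and $\delta\in(0,1)$, and put $p=1/\gamma_i$. Consider the factors equal to $0$ for $j<i$, to $(1-\delta)\gamma_i$ for $j=i$, and to $R\gamma_i$ for $j>i$. Their variance is at most $(1-\delta)^2+dR^{-2}$, which is below $1$ for large $R$. Hence
$$\sum_js_j^p\le F_p(1)^p\le i-1+e^{-(1-\delta)}+de^{-R}.$$
For $j<i$, Bernoulli's inequality gives $s_j^p\ge1-ph_j\ge1-\sqrt d\,R^{-2}$. Therefore
$$(1-h_i)^p\le s_i^p\le e^{-(1-\delta)}+o(1).$$
Since $p\to\infty$, this yields $h_i/\gamma_i=ph_i\ge1-\delta-o(1)$. By Lemma 7, $v(L)\ge d(1-\delta)^2-o(1)$. Let $\delta\to0$.

**Part (b).** We prove two lower bounds. The first is
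$$K_d(c)\ge1+\frac1{8c}\qquad\text{if }d\ge16c^2+1. \tag{7}$$
Take $V=1$, $x_1=2c$ and $x_2=\dots=x_d=d-1$. The first two step estimators give
$$F_\infty(1)\le1-\left(1+\tfrac1{2c}\right)^{-1/2}\le\tfrac1{4c},\qquad F_1(1)\le1 .$$
So a $c$-universal estimator has $s_1\le1/4$ and $\sum_is_i\le c$. Using $h_i^2\ge1-2s_i$ in Lemma 7,
$$v(L)\ge\frac1{4c}+1-\frac{2c}{d-1}\ge1+\frac1{8c}.$$

The second bound is
$$K_d(c)\ge\frac n{256}\qquad\text{for integers }1\le n\le d\text{ with }c-1\le4^{-n-2}. \tag{8}$$
For $i\le n$, take $x_i=\gamma_i^2$ with $\gamma_i=2^{i-n}$. Let the other eigenvalues equal $M\ge1$, and take $V=1+(d-n)/M$.

Fix $i\le n$ and put $p=4/\gamma_i\le2^{n+1}$. Consider the factors equal to $0$ for $j<i$, to $2^{(l-1)/2}\gamma_i$ for $j=i+l\le n$ with $l\ge0$, and to $1$ for $j>n$. They lie in $[0,1]$, and their variance is at most $\sum_{l\ge0}2^{-l-1}+(d-n)/M=V$. Since $2^{(l+3)/2}\ge l+2$,
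$$F_p(V)^p\le i-1+\sum_{l\ge0}\exp\left(-2^{(l+3)/2}\right)\le i-\tfrac34 .$$
Also $c^p\le\exp(2^{-n-3})\le1+\frac1{4n}$. A $c$-universal estimator therefore satisfies
$$i-p\sum_{j\le i}h_j\le\sum_{j\le i}s_j^p\le i-\tfrac12 .$$
With $z_j=h_j/\gamma_j$, this reads $\sum_{j\le i}2^{j-i}z_j\ge1/8$. Summing over $i\le n$ gives $\sum_{j\le n}z_j\ge n/16$. By Lemma 7 and Cauchy–Schwarz, $v(L)\ge\sum_{j\le n}z_j^2\ge n/256$. Letting $M\to\infty$ proves (8).

If $c\ge2$, then $\Lambda\le2/c$, so (7) suffices. If $c<2$, then (7) gives $K_d(c)-1\ge1/16$. This suffices when $\Lambda$ is at most a large absolute constant. For larger $\Lambda$, apply (8) with $n=\lfloor\Lambda/2\rfloor-3$. This is allowed because
$$\ln\frac1{c-1}\ge\Lambda-\ln2\ge(n+2)\ln4 .$$

**Part (c).** Let $L$ attain $F_2(V)$, and let $L'$ attain $F_p(V)$. For $p\le2$,
$$\|B(L)\|_p\le\sqrt d\,\|B(L)\|_2\le\sqrt d\,\|B(L')\|_2\le\sqrt d\,F_p(V).$$
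For $p\ge2$,
$$\|B(L)\|_p\le\|B(L)\|_2\le\|B(L')\|_2\le\sqrt d\,F_p(V).$$
So the price is at most $1$. At $V=T_1$ a universal estimator must be unbiased, and the price equals $1$ by Lemma 7. ∎

### A.5 Proof of Proposition 5

The upper bound follows from Theorem 2. For the lower bound, let $L$ be within a factor $c$ of optimal in every unitarily invariant norm. Fix $\eta\in(0,1)$.

For $1\le k\le d$, put $i=\lceil\eta k\rceil$. Comparison with the $i$th step estimator in the norm $\|\cdot\|_{(k)}$ gives
$$ks_k\le c\left(\eta k+k\,b(T_i/V)\right).$$
Moreover, $T_i-T_{k+1}=\sum_{j=i}^k1/j\le1/\eta$. Hence $h_k\ge\psi(T_{k+1}/V)$, where
$$\psi(t)=\left(\varphi_c\left(t+\tfrac1{\eta V}\right)-c\eta\right)_+$$
is nonincreasing. By Lemma 7,
$$\frac{v(L)}V\ge\sum_k\frac{T_k-T_{k+1}}V\,\psi(T_{k+1}/V)^2\ge\int_0^{T_1/V}\psi(t)^2\,dt .$$
Both $V$ and $T_1/V$ tend to infinity with $d$. By Fatou's lemma, the lower limit of the price is at least $\int_0^\infty(\varphi_c(t)-c\eta)_+^2\,dt$. Let $\eta\to0$ and use (4). ∎

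### A.6 Proof of Proposition 6

By the Marchenko–Pastur theorem, the empirical distribution of the $x_i$ almost surely converges weakly to the Marchenko–Pastur law with ratio $\lambda$. As $\lambda\to1$, this law converges weakly to the law $\mu$ with density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4]$. This density is at most $1/(\pi\sqrt x)$, and it exceeds $1/(4\sqrt x)$ on $(0,1]$.

Let $q$ range over the powers of two in $[32,1/\varepsilon]$. Put $\tau=64/q^4$ and
$$f_q(x)=1-\min(1,\tau/x)^{1/q},\qquad\text{so that}\quad 0\le f_q(x)\le q^{-1}(\ln(x/\tau))_+ .$$
The density bounds and the identity $\int_1^\infty u^{-3/2}\ln^2u\,du=16$ give
$$\int\frac{f_q^2}{x}\,d\mu\le\frac{16}{\pi q^2\sqrt\tau}<1,\qquad\int(1-f_q)^q\,d\mu\le\frac{4\sqrt\tau}\pi<\frac{11}{q^2},\qquad\mu\left(\left[0,\frac{2^{18}}{q^4}\right]\right)>\frac{256}{q^2}. \tag{9}$$
Let $Q$ be the largest of these $q$, and put $\alpha_0=2^{19}/Q^3$. For small $\varepsilon_0$ we have $4\alpha_0\le1$, and so
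$$\mu([2\alpha_0,4\alpha_0])>\sqrt{\alpha_0}/4. \tag{10}$$

These are finitely many strict inequalities, involving bounded continuous functions and continuity sets of $\mu$. So for $\lambda$ close to $1$, almost surely they hold for the empirical distribution for all large $d$. The factors $f_q(x_i)$ then show that $F_q(d)^q\le11d/q^2$.

Let $L$ be $(1+\varepsilon)$-universal. Since $(1+\varepsilon)^q\le e$, we have $\sum_is_i^q\le32d/q^2$. Consider the indices
$$64d/q^2\le i<256d/q^2 .$$
For large $d$ there are at least $128d/q^2$ of them. Each has $s_i^q\le1/2$. Together with the last inequality in (9), this gives
$$h_i\ge1-2^{-1/q}\ge\frac1{2q},\qquad x_i\le\frac{2^{18}}{q^4}. \tag{11}$$
These indices therefore contribute at least $2^{-13}d$ to the sum in Lemma 7. The index ranges for different $q$ are disjoint, so
$$v(L)\ge2^{-13}d\left(\lfloor\log_2(1/\varepsilon)\rfloor-4\right).$$
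This proves the first claim.

Now suppose $L=L_p$ with $p\le2$, so that $h_i=g_i$. Unless $L$ is least squares, (5) and (6) give
$$1-\alpha/x_i\le g_i\le x_i/\alpha .$$
The upper bound and (11), with $q=Q$, give $\alpha\le\alpha_0$. The lower bound then gives $g_i\ge1/2$ whenever $x_i\ge2\alpha_0$, and this also holds for least squares. By (10),
$$v(L)\ge\frac{d\sqrt{\alpha_0}}4\cdot\frac1{16\alpha_0}=\frac d{64\sqrt{\alpha_0}} .$$
Since $Q>1/(2\varepsilon)$, this is at least an absolute constant times $d\,\varepsilon^{-3/2}$. ∎
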